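\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\dpt}{dp}
\newcommand{\LL}{\mathcal{L}}

\begin{document}
\title{A Tur\'an Theorem for Interval-Dismantling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Removing dismantling intervals from a finite lattice for as long as possible leads to a unique sublattice, the DI-core of Felde and Koyda.
We ask how many concepts a formal context can have if this core is trivial.
For contexts with at most $n$ objects and $n$ attributes, and concept lattices of length at most a fixed $\ell\ge4$, we determine the maximum asymptotically.
For $\ell=2d$ and large $n$ we determine it exactly: the only extremal lattice comes from the direct sum of $d$ nominal scales of almost equal size.
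In that case a single concept beyond the maximum forces a DI-core with $\Omega(n^2)$ elements, and this order is best possible.
If the removed intervals can themselves be dismantled recursively, there are $O(n^{\lfloor\ell/2\rfloor})$ concepts, whatever the number of attributes.
\end{abstract}

\section{Introduction}

Lattices that can be taken apart by deleting doubly irreducible elements were studied by Rival~\cite{Rival} and characterized by Kelly and Rival~\cite{KR}.
Felde and Koyda~\cite{FK} allowed a whole interval to be deleted in one step, provided that a complete sublattice remains.
They proved that this process always ends in the same sublattice, the DI-core.
The interval dismantlable lattices of Adaricheva, Hyndman, Lempp and Nation~\cite{AHLN} are defined differently, by repeated splitting into an ideal and a filter.

In Formal Concept Analysis (FCA) dismantling is a way to shrink a large concept lattice.
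Upper bounds on the size of such lattices are usually obtained by excluding a subcontext.
Prisner~\cite{Prisner} did this for contranominal scales, and Albano and Chornomaz~\cite{AC} found the sharp bound in terms of the number of objects.
These bounds do not take the DI-core into account.
To our knowledge, its relation to the number of concepts has not been studied.

In this paper, we ask how large a lattice can be if dismantling leaves only its top and bottom.
Boolean lattices have this property, so we fix a bound $\ell\ge4$ on the length and put $d=\lfloor\ell/2\rfloor$.
Consider contexts with at most $n$ objects and $n$ attributes.
Deleting single elements can remove at most $\ell n$ concepts.
For intervals we show that the largest lattice with a trivial DI-core has
\[
(n/d)^d+O(n^{d-1})\quad\text{or}\quad 2(n/d)^d+O(n^{d-1})
\]
elements, for even and odd $\ell$ respectively.
The exponent $d$ is easy to see, but the constant depends on dismantling: other lattices with the same parameters can be larger by a factor close to $2^{\lfloor d/2\rfloor}$.

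Our main result is exact.
Let $\ell=2d$ and let $n$ be large in terms of $d$.
Then the unique largest lattice with a trivial DI-core is $M_{k_1}\times\dots\times M_{k_d}$, where the $k_r$ sum to $n$ and differ by at most one.
It remains the unique largest lattice if we allow a DI-core with up to $\delta n^2$ elements, for some $\delta=\delta(d)>0$.
Thus one additional concept raises the least possible size of the core from $2$ to $\Omega(n^2)$.

Finally, we drop the bound on the attributes.
A lattice of length $\ell$ may then have on the order of $n^{\ell-1}$ elements.
We show that the exponent falls to $\lfloor\ell/2\rfloor$ if the lattice and, recursively, all removed intervals can be dismantled.

The proofs attach a graph to a dismantling, in such a way that most concepts correspond to cliques.
We then use the clique bounds of Zykov~\cite{Zykov} and Bollob\'as~\cite{Bollobas} and the stability method of Simonovits~\cite{Simonovits}.
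The closest result in form is due to Adamaszek and Hladk\'y~\cite{AH}, who used this strategy to show that balanced joins of cycles maximize the face numbers of large flag manifolds of odd dimension.

Section~\ref{sec:basics} fixes the notation.
In Section~\ref{sec:counting} we introduce the graph and prove the asymptotic bound.
Section~\ref{sec:exact} contains the exact result for even length, and Section~\ref{sec:total} treats recursive dismantling.
Section~\ref{sec:conclusion} lists what remains open.

\section{Basics}\label{sec:basics}

We follow the terminology of~\cite{GW}.
All lattices are finite, with least element $\bot$ and greatest element $\top$.
The \emph{length} of a lattice is the largest number of steps in a chain.
The \emph{height} $\hgt(x)$ is the length of the ideal $(x]$, and the \emph{depth} $\dpt(x)$ is the length of the filter $[x)$.
Their sum is at most the length of the lattice.
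Two elements of height at most two that lie above two common atoms are equal, since both are the supremum of these atoms.
By adding supremum-irreducible elements one at a time we also obtain:
\begin{equation}\label{eq:gen}
\parbox{0.85\textwidth}{If $x\le z$, then $z$ is the supremum of $x$ and at most $\hgt(z)-\hgt(x)$ supremum-irreducible elements.}
\end{equation}

The \emph{standard context} of a lattice $L$ has the supremum-irreducible elements as objects, the infimum-irreducible elements as attributes, and $\le$ as incidence.
We therefore speak of the \emph{objects} and \emph{attributes of $L$}.
Let $\LL(n,\ell)$ be the class of lattices of length at most $\ell$ with at most $n$ objects and at most $n$ attributes.
Up to isomorphism, these are the concept lattices of length at most $\ell$ of contexts of size at most $n\times n$.

For $k\ge2$ let $M_k$ be the lattice of length two with $k$ atoms.
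It is the concept lattice of the \emph{nominal scale} $(\{1,\dots,k\},\{1,\dots,k\},=)$.
In the \emph{direct sum} of contexts, each object keeps its attributes and also receives all attributes of the other summands.
The concept lattice of a direct sum is the direct product of the concept lattices.
For $n\ge2d$ we put
\[
P_d(n)=M_{k_1}\times\dots\times M_{k_d},\qquad p_d(n)=|P_d(n)|=\prod_{r=1}^d(k_r+2),
\]
where the $k_r$ sum to $n$ and differ by at most one.
Then $P_d(n)\in\LL(n,2d)$, and every less balanced choice of the $k_r$ with sum $n$ gives a smaller product.

An interval $[u,v]$ with $u\ne\bot$ and $v\ne\top$ is \emph{dismantling} for $L$ if $u$ is supremum-prime in $(v]$ and $v$ is infimum-prime in $[u)$, see~\cite{FK}.
Equivalently, $L\setminus[u,v]$ is a sublattice containing $\bot$ and $\top$.
If such intervals are removed until none is left, the resulting sublattice does not depend on the choices made~\cite[Thm.~2]{FK}.
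It is the \emph{DI-core} of $L$.
We denote its size by $c(L)$ and call it \emph{trivial} if it equals $\{\bot,\top\}$.

A \emph{$k$-clique} of a graph is a set of $k$ pairwise adjacent vertices, and $N_k$ denotes the number of $k$-cliques.
Throughout, $\ell\ge4$ is fixed and $d=\lfloor\ell/2\rfloor$.
Constants in $O(\cdot)$ depend only on $\ell$.

\section{Counting Concepts along a Dismantling}\label{sec:counting}

We begin with the lattices that will turn out to be extremal.

\begin{lemma}\label{lem:products}
The preimage of a dismantling interval under a surjective lattice homomorphism is a dismantling interval.
Every sublattice of a product of lattices $M_k$ has a trivial DI-core.
\end{lemma}
\begin{proof}
The preimage is a convex sublattice, hence an interval.
Its complement is a sublattice containing $\bot$ and $\top$.
This proves the first claim.

For the second, it suffices to find a dismantling interval in every such sublattice $U$ with $|U|\ge3$.
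We show that $U$ maps onto a lattice of length two; the preimage of an atom is then dismantling.
This is clear if some projection of $U$ has at least three elements.
Otherwise take $\bot<x<\top$ in $U$.
There are projections $f,g$ onto a chain $\{0,1\}$ with $f(x)=1$ and $g(x)=0$, and the image of $(f,g)$ has length two.
\qed
\end{proof}

From now on, let $L$ be a lattice of length at most $\ell$ with at most $n$ objects, and let $C$ be its DI-core.
We fix a dismantling
\[
L=L_0\supset L_1\supset\dots\supset L_s=C,
\]
in which \emph{step $i$} removes the dismantling interval $S_i$ of $L_{i-1}$ with least element $u_i$ and greatest element $v_i$.
Two further elements describe how $S_i$ is attached:
\[
t_i=\bigvee\{x\in L_{i-1}\mid x\le v_i,\ x\not\ge u_i\},\qquad
w_i=\bigwedge\{x\in L_{i-1}\mid x\ge u_i,\ x\not\le v_i\}.
\]
By definition, every $x\in L_{i-1}$ satisfies
\begin{equation}\label{eq:split}
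x\ge u_i\Rightarrow(x\le v_i\text{ or }x\ge w_i),\qquad
x\le v_i\Rightarrow(x\ge u_i\text{ or }x\le t_i).
\end{equation}

\begin{definition}
A \emph{cell} of $L$ is a quadruple $(u,v,t,w)$ of elements with
\[
u\le v,\qquad t\le v,\qquad u\le w,\qquad u\not\le t,\qquad w\not\le v.
\]
\end{definition}

The two primeness conditions show that $\sigma_i=(u_i,v_i,t_i,w_i)$ is a cell.
In every cell $\bot<u<w$ and $t<v<\top$, so $\hgt(w)\ge2$ and $\dpt(t)\ge2$.
Passing to the dual lattice exchanges $u$ with $v$ and $t$ with $w$.
Cells in suitable position each use up two units of length.

\begin{lemma}\label{lem:chain}
Let $(u^q,v^q,t^q,w^q)$, $1\le q\le r$, be cells with $w^q\le t^p$ whenever $p<q$.
Then $\dpt(t^1\wedge\dots\wedge t^r)\ge2r$ and $\hgt(w^1\vee\dots\vee w^r)\ge2r$.
\end{lemma}
\begin{proof}
Put $y_0=\top$ and $y_q=y_{q-1}\wedge t^q$.
We have $u^q\le w^q\le y_{q-1}$.
Hence $y_{q-1}>y_{q-1}\wedge v^q>y_q$, where $w^q$ witnesses the first strict inequality and $u^q$ the second.
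The other claim is dual, with the cells in reverse order.
\qed
\end{proof}

The next observation says that each element is affected by few steps, even after it has been removed.

\begin{definition}
Step $i$ \emph{lowers} $x\in L$ if $u_i\le x$ and $w_i\not\le x$.
It \emph{raises} $x$ if $x\le v_i$ and $x\not\le t_i$.
\end{definition}

\begin{lemma}\label{lem:moves}
Every element of $L$ is lowered by at most $\ell$ steps and raised by at most $\ell$ steps.
Moreover, $s\le\ell n$.
\end{lemma}
\begin{proof}
Let $x_i$ be the greatest element of $L_i$ below $x$, so that $x_0\ge x_1\ge\dots\ge x_s$.
If step $i$ lowers $x$, then $u_i\le x_{i-1}$ and $w_i\not\le x_{i-1}$.
By~\eqref{eq:split} we get $x_{i-1}\in S_i$, and thus $x_i<x_{i-1}$.
This happens at most $\ell$ times.
Raising is dual.
Finally, there is an object $g\le u_i$ with $g\not\le t_i$, so every step raises an object.
\qed
\end{proof}

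In particular, deleting single elements removes at most $\ell n$ elements in total.
To count what intervals can remove, we look at the atoms.
An atom of $L$ either belongs to $C$ or equals $u_i$ for the step $i$ that removes it.

\begin{definition}
The \emph{dismantling graph} $\Gamma$ has the atoms of $L$ as vertices.
Atoms $u_i$ and $u_j$ with $i<j$ are adjacent if $w_j\le t_i$.
Atoms $u_i$ and $a\in C$ are adjacent if $a\le t_i$.
There are no other edges.
\end{definition}

\begin{lemma}\label{lem:cliques}
If $\ell=2d$, then $\Gamma$ has no $(d+1)$-clique.
If $\ell=2d+1$, it has at most $n^d$ of them.
\end{lemma}
\begin{proof}
A clique contains at most one atom of $C$ and, by Lemma~\ref{lem:chain}, at most $d$ other atoms.
So a $(d+1)$-clique consists of $d$ atoms $u_i$ and one atom $a\in C$.
The infimum $y$ of the corresponding $t_i$ satisfies $a\le y$ and $\hgt(y)\le\ell-2d$.
This is impossible for even $\ell$.
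For odd $\ell$ it gives $a=y$, so the $u_i$ determine the clique.
\qed
\end{proof}

We need a form of Zykov's theorem~\cite{Zykov} that tolerates a few large cliques.
Such bounds go back to Bollob\'as~\cite{Bollobas}.
For completeness we give a proof by the method of Motzkin and Straus~\cite{MS}.

\begin{lemma}\label{lem:zykov}
Let $1\le k\le d$ and $\gamma=(d+1)^{d+1}$.
Every graph with at most $n$ vertices satisfies
$N_k\le\binom dk(n/d)^k+\gamma\,n^{k-d-1}N_{d+1}$.
\end{lemma}
\begin{proof}
We may assume that there are exactly $n$ vertices.
For nonnegative vertex weights $x$ with sum one, put
\[
f(x)=\sum_{k\text{-cliques }Q}\ \prod_{p\in Q}x_p\;-\;\gamma\sum_{(d+1)\text{-cliques }Q}\ \prod_{p\in Q}x_p .
\]
Choose a maximizer with smallest support, and move weight between two vertices $p,q$ of the support.
If they are not adjacent, $f$ changes linearly, and we can shrink the support without loss.
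So the support is a clique.
By symmetry, $f$ then has the form $\alpha+\beta x_px_q$ during the move.
Minimality of the support gives $\beta>0$, and hence $x_p=x_q$.
The maximum is therefore $\binom rkr^{-k}-\gamma\binom r{d+1}r^{-d-1}$, where $r$ is the size of the support.
Each $\binom rjr^{-j}$ is nondecreasing in $r$ and at most one.
So the maximum is at most $\binom dkd^{-k}$ if $r\le d$, and at most zero if $r>d$.
Now evaluate $f$ at the uniform weights.
\qed
\end{proof}

It remains to connect the cliques with the elements of $L$.
We abbreviate the error term by
\[
E=n^{d-1}+c(L)\,n^{d-2}.
\]

\begin{definition}
An element $z$ is \emph{generic} if $\hgt(z)=d$ and there is a $d$-clique $T$ of $\Gamma$ such that $z=\bigvee T$ and $w_i\not\le z$ for all $u_i\in T$.
We fix one such clique and call it $T(z)$.
\end{definition}

\begin{proposition}\label{prop:generic}
All but $O(E)$ elements of height at most $d$ are generic.
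Consequently, $L$ has at most $(n/d)^d+O(E)$ elements of height at most $d$.
\end{proposition}
\begin{proof}
Among the elements of height at most $d$ we discard the following.
\begin{enumerate}
\item[(a)] The suprema of at most $d-1$ objects.
There are $O(n^{d-1})$ of them.
\item[(b)] The elements above some $q$ with $\hgt(q)\ge2$, where $q$ is an object, an element of $C$, or $w_i$ for an atom $u_i$.
There are at most $2n+c(L)$ such $q$, and by~\eqref{eq:gen} each accounts for $O(n^{d-2})$ elements.
\item[(c)] The suprema of $d$ atoms that include two atoms $u_i\ne u_j$ such that step $j$ lowers $t_i$.
By Lemma~\ref{lem:moves} there are $O(n^{d-1})$ of them.
\end{enumerate}
Let $z$ be a remaining element.
By~\eqref{eq:gen} and (a), it has height $d$ and is the supremum of a set $T$ of $d$ objects.
By (b), these objects are atoms and $w_i\not\le z$ for $u_i\in T$.
Also by (b), at most one of them lies in $C$, as $C$ is closed under suprema.

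Let $u_i\in T$, and let $a\in T$ be removed later than $u_i$ or not at all.
Then $u_i\vee a$ lies in $L_{i-1}$ and is not above $w_i$.
Applying both parts of~\eqref{eq:split} gives first $a\le v_i$ and then $a\le t_i$.
If $a=u_j$, then (c) gives $w_j\le t_i$.
Hence $T$ is a clique and $z$ is generic.

Finally, Lemmas~\ref{lem:cliques} and~\ref{lem:zykov} show that $\Gamma$ has at most $(n/d)^d+O(n^{d-1})$ cliques of size $d$.
\qed
\end{proof}

If the number of attributes is bounded too, we can treat the upper half of the lattice dually.

\begin{theorem}\label{thm:asymptotic}
Fix $\ell\ge4$ and let $d=\lfloor\ell/2\rfloor$.
Put $\varepsilon=1$ for even $\ell$ and $\varepsilon=2$ for odd $\ell$.
Every $L\in\LL(n,\ell)$ satisfies
\[
|L|\le\varepsilon\,(n/d)^d+O\bigl(n^{d-1}+c(L)\,n^{d-2}\bigr).
\]
The maximum size of a lattice in $\LL(n,\ell)$ with a trivial DI-core is $\varepsilon(n/d)^d+O(n^{d-1})$.
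\end{theorem}
\begin{proof}
Proposition~\ref{prop:generic} counts the elements of height at most $d$.
All others have depth at most $\ell-d-1$.
For even $\ell$ they are infima of at most $d-1$ attributes, so there are $O(n^{d-1})$ of them.
For odd $\ell$ they are counted by the dual of Proposition~\ref{prop:generic}.
By Lemma~\ref{lem:products}, the lower bound is provided by $P_d(n)$ for even $\ell$ and by $P_d(n-1)\times\{0,1\}$ for odd $\ell$.
\qed
\end{proof}

The term involving the core cannot be omitted.
This is seen from a construction of F\"uredi~\cite{Furedi}, read as a formal context.

\begin{example}\label{ex:furedi}
Let $q$ be an odd prime.
As objects and as attributes take the nonzero vectors of $\mathbb F_q^2$ up to sign.
Their number is $2k$, where $k=(q^2-1)/4$.
Let $x$ and $y$ be incident if $x_1y_1+x_2y_2=\pm1$.
Two distinct objects have exactly two common attributes if they are linearly independent, and none otherwise.
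The same holds with the roles exchanged.
So every independent pair is an extent.
Apart from the full set and the attribute extents, which have size $q$, all extents have at most two elements.
The concept lattice $B_q$ thus has length at most four and $(2+o(1))k^2$ elements.

With $n=dk$, the lattice $B_q\times M_k^{d-2}$ belongs to $\LL(n,2d)$ and has $(2+o(1))(n/d)^d$ elements.
Pulling back a dismantling of the second factor by Lemma~\ref{lem:products} shows that its DI-core has at most $2|B_q|=O(n^2)$ elements.
If we instead replace $\lfloor d/2\rfloor$ pairs of factors of $M_k^d$ by $B_q$, we obtain $(2^{\lfloor d/2\rfloor}+o(1))(n/d)^d$ elements.
\end{example}

\section{The Extremal Context for Even Length}\label{sec:exact}

In this section $\ell=2d$ and $L\in\LL(n,2d)$.
We first show that the standard context of a nearly extremal lattice consists mostly of a direct sum of nominal scales.
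Afterwards we show that objects and attributes outside this subcontext create too few concepts.

If $z$ is generic in the dual lattice, we write $T^*(z)$ for its set of $d$ coatoms.
Usually $T(z)$ and $T^*(z)$ are removed by the same steps.

\begin{definition}
An element $z$ is \emph{good} if it is generic in $L$ and in the dual of $L$, and
\[
\{i\mid u_i\in T(z)\}=\{i\mid v_i\in T^*(z)\}.
\]
We denote this set of steps by $J(z)$.
\end{definition}

\begin{lemma}\label{lem:good}
All but $O(E)$ elements of $L$ are good.
\end{lemma}
\begin{proof}
Only $O(n^{d-1})$ elements have height or depth less than $d$, and all others have height and depth exactly $d$.
By Proposition~\ref{prop:generic} and its dual, we may restrict attention to elements $z$ that are generic in both senses.
Put $J=\{i\mid u_i\in T(z)\}$ and $J^*=\{i\mid v_i\in T^*(z)\}$.

Let $i\in J\setminus J^*$.
Since $w_i\not\le z$, some $m\in T^*(z)$ is not above $w_i$.
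As $u_i\le z\le m$, step $i$ lowers $m$.
If $m\in L_{i-1}$, then~\eqref{eq:split} gives $m\le v_i<\top$, so $m=v_i$ and $i\in J^*$, a contradiction.
Hence $m=v_j$ for some $j\in J^*$ with $j<i$.
Dually, every $i\in J^*\setminus J$ raises $u_j$ for some $j\in J$ with $j<i$.

The set $J\cup J^*$ has at most $2d$ members.
By Lemma~\ref{lem:moves}, each member outside $J\cap J^*$ is one of at most $2\ell$ steps determined by an earlier member.
So a given set $J\cap J^*$ leaves only $O(1)$ possibilities for $J$.
If $J\not\subseteq J^*$, then
\[
\{u_i\mid i\in J\cap J^*\}\cup(T(z)\cap C)
\]
is a set of at most $d-1$ atoms that determines $T(z)$, and hence $z$, up to $O(1)$ possibilities.
There are thus $O(n^{d-1})$ such elements.
The case $J^*\not\subseteq J$ is dual.
\qed
\end{proof}

Good elements also supply cells for atoms that are never removed.
For a set $F$ of steps, put $X(F)=\bigwedge_{i\in F}t_i$ and $Y(F)=\bigvee_{i\in F}w_i$.

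\begin{lemma}\label{lem:link}
Let $z$ be good and $F\subseteq J(z)$ with $|F|=d-1$.
Let $a\in T(z)$ and $m\in T^*(z)$ be the members that are not indexed by $F$.
\begin{enumerate}
\item We have $w_i\le t_j$ for distinct $i,j\in F$.
Further, $a\le X(F)$ and $m\ge Y(F)$, with $\hgt(X(F))\le2$ and $\dpt(Y(F))\le2$.
\item Let $z'\ne z$ be good with $F\subseteq J(z')$, and define $a',m'$ in the same way.
Then $a\ne a'$, $m\ne m'$, and $(a,m,Y(F),X(F))$ is a cell.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $i<j$ be in $J(z)$.
Adjacency in $\Gamma$ gives $w_j\le t_i$, and adjacency in the dismantling graph of the dual lattice gives $w_i\le t_j$.
For $i\in F$ we get $a\le t_i$, either from $a=u_j\le w_j\le t_i$ or, if $a\in C$, from the definition of $\Gamma$.
Dually $m\ge w_i$.
Lemma~\ref{lem:chain} gives the bounds on height and depth.

For the second part, note that $z=a\vee\bigvee_{i\in F}u_i=m\wedge\bigwedge_{i\in F}v_i$, and likewise for $z'$.
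Hence $a\ne a'$, $m\ne m'$ and $a\le m$.
If $X(F)\le m$, then $a'\le X(F)\le z$, and so $z'<z$.
This is impossible, as both have height $d$.
Dually $a\not\le Y(F)$.
\qed
\end{proof}

We now describe the subcontext that we are looking for.

\begin{definition}
A \emph{grid} in $L$ is a set of pairs $(g,m)$ of an object and an attribute, divided into $d$ classes of at least two pairs each, with the following property.
For pairs $(g,m)$ and $(g',m')$ of the grid, $g\not\le m'$ holds if and only if they are distinct and belong to the same class.
\end{definition}

Distinct pairs of a grid have different incidences, so they share neither their object nor their attribute.
Thus a grid is a subcontext of the standard context that is a direct sum of $d$ nominal scales.

\begin{proposition}\label{prop:stability}
Consider a sequence of lattices $L\in\LL(n,2d)$ with $n\to\infty$, $c(L)=o(n^2)$ and $|L|\ge(n/d)^d$.
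Then $L$ has a grid with $n-o(n)$ pairs.
\end{proposition}
\begin{proof}
Put $k=n/d$.
Since $E=o(n^d)$, Lemma~\ref{lem:good} gives at least $(1-o(1))k^d$ good elements $z$.
Their cliques $T(z)$ are distinct, and we call these cliques good as well.

\emph{We first partition the atoms.}
Here we use a counting argument of Moon and Moser~\cite{MM}.
The graph $\Gamma$ has no $(d+1)$-clique, so $N_{d-1}\le dk^{d-1}$ by Lemma~\ref{lem:zykov}.
For a $(d-1)$-clique $D$, let $\deg D$ be its number of common neighbors.
Summing over the $d$-cliques $Q$, the Cauchy--Schwarz inequality gives
\[
\sum_Q\sum_{D\subset Q}\deg D=\sum_D(\deg D)^2\ge\frac{(dN_d)^2}{N_{d-1}}\ge(1-o(1))\,nN_d .
\]
Hence there is a $d$-clique whose $(d-1)$-subsets have common neighborhoods $V_1,\dots,V_d$ of total size at least $n-o(n)$.
As there is no $(d+1)$-clique, the $V_r$ are pairwise disjoint and none contains an edge.
So all but $o(n^d)$ good cliques are transversals of $V_1,\dots,V_d$.
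It follows that $\prod_r|V_r|\ge(1-o(1))k^d$, while $\sum_r|V_r|\le dk$.
Therefore $|V_r|=(1+o(1))k$ for all $r$, and all but $o(n^d)$ transversals are good.

Number the parts so that $|V_d\cap C|$ is largest.
A clique has at most one atom in $C$, so $|V_r\cap C|\cdot|V_d\cap C|=o(n^2)$ for $r<d$.
Thus, for $r<d$, the set $A_r=\{i\mid u_i\in V_r\}$ has $(1+o(1))k$ elements.
Call $F\in A_1\times\dots\times A_{d-1}$ \emph{rich} if $\{u_i\mid i\in F\}\cup\{a\}$ is a good clique for all but at most $\eta k$ atoms $a\in V_d$.
If $\eta$ tends to zero slowly enough, all but $o(n^{d-1})$ tuples are rich.

\emph{Next we show that $X(F)$ and $Y(F)$ do not depend on the rich tuple $F$.}
By Lemma~\ref{lem:link}, $X(F)$ has height at most two and lies above all but $\eta k$ atoms of $V_d$.
Any two such elements lie above two common atoms.
So they are all equal to one element $X$.

All but $o(n)$ steps $i\in A_1\cup\dots\cup A_{d-1}$ occur in a rich tuple.
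For these steps the $v_i$ are distinct coatoms, and $v_i\ge t_i\ge X$.
Since $L$ has at most $n$ coatoms, at most $(1+o(1))k$ coatoms are not above $X$.
By the second part of Lemma~\ref{lem:link}, for each rich $F$ at least $(1-o(1))k$ of the latter lie above $Y(F)$.
So any two of the elements $Y(F)$ lie below two common coatoms.
Having depth at most two, they are all equal to one element $Y$.

\emph{Finally we construct the grid.}
By averaging, we can choose a rich tuple $F=(i_1,\dots,i_{d-1})$ with the following property.
For every $r<d$, the set $B_r$ of those $j\in A_r$ for which replacing $i_r$ by $j$ gives a rich tuple has $(1-o(1))k$ elements.
For $r<d$ let class $r$ consist of the cells $\sigma_j$ with $j\in B_r$.
Let class $d$ consist of the $(1-o(1))k$ cells $(a,m,Y,X)$ that Lemma~\ref{lem:link} provides for the good cliques witnessing that $F$ is rich.

Fix $r<d$.
One cell of class $d$ together with the $\sigma_{i_q}$, $q\ne r$, gives $d-1$ cells to which Lemma~\ref{lem:chain} applies.
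Hence $Y\wedge\bigwedge_{q\ne r}t_{i_q}$ has height at most two.
For $j\in B_r$ this element lies above $w_j$, because replacing $i_r$ by $j$ gives a rich tuple.
Since $\hgt(w_j)\ge2$, it equals $w_j$.
As $i_r\in B_r$, we conclude that $w_j=w_{i_r}$, and dually $t_j=t_{i_r}$.

Thus, for each $r\le d$, the cells of class $r$ have the form $(g,m,Y_r,X_r)$ with distinct atoms $g$, coatoms $m$, and fixed $X_r$ and $Y_r$.
Here $\hgt(X_r)=2$, and $X_q\le Y_r$ for $q\ne r$.
For pairs $(g,m)$ and $(g',m')$ from different classes $q$ and $r$ we get $g\le X_q\le Y_r\le m'$.
For distinct pairs of class $r$, the relation $g\le m'$ would give $X_r=g\vee g'\le m'$, which is impossible in a cell.
So the pairs $(g,m)$ form a grid.
\qed
\end{proof}

The next statement uses only the bound on the length, and no dismantling.

\begin{proposition}\label{prop:rigid}
Suppose that $L\in\LL(n,2d)$ has a grid with class sizes $k_1,\dots,k_d$ to which no pair can be added.
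Put $e=n-\sum_rk_r$.
Then $L$ has a sublattice $P\cong M_{k_1}\times\dots\times M_{k_d}$ with $|L\setminus P|=O(e^2n^{d-2})$.
If $e=0$, then $L=P$.
\end{proposition}
\begin{proof}
Let $P$ be the product.
We identify its atoms and coatoms with the objects and attributes of the grid, and use the two usual maps from the concept lattice of a subcontext, cf.~\cite{GW}.
For $p\in P$, let $\varphi(p)$ be the supremum in $L$ of the atoms of $P$ below $p$.
Dually, let $\psi(p)$ be the infimum in $L$ of the coatoms of $P$ above $p$.
Then $\varphi(p)\le\psi(p')$ if and only if $p\le p'$, so both maps are order embeddings.
Every element of $P$ lies on a chain of length $2d$, so both maps preserve height and depth.
Together with $\varphi\le\psi$ this gives $\varphi=\psi$.

Let $A$ be a set of atoms of $P$ with supremum $p$ in $P$.
Since $P$ is modular, $A$ contains a sequence of $\hgt(p)$ atoms whose partial suprema in $P$ increase strictly.
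As $\varphi$ is an order embedding that fixes these atoms, their partial suprema in $L$ increase strictly too.
Comparing heights shows that the supremum of $A$ in $L$ is $\varphi(p)$.
Hence $\varphi$ preserves suprema, and dually infima.
We may therefore regard $P$ as a sublattice of $L$.
If $e=0$, it contains all objects and $L=P$.

Now let $e\ge1$.
Call the objects and attributes outside the grid \emph{extra}; there are at most $e$ of each.
Let $X_r$ be the supremum of the objects of class $r$, and $Y_r$ the infimum of its attributes.
Computing in $P$, we find $\hgt(X_r)=\dpt(Y_r)=2$, $Y_r=\bigvee_{q\ne r}X_q$ and $X_r=\bigwedge_{q\ne r}Y_q$.
Let $Z$ consist of the extra objects, the elements $X_r$, and all $m\wedge X_r$ with $m$ an extra attribute.
Then $|Z|=O(e)$.
Call an element \emph{negligible} if it is the supremum of at most $d$ elements, of which at most $d-2$ are grid objects and the others are taken from $Z$, or if it satisfies the dual condition.
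Since $1\le e\le n$, there are $O(e^2n^{d-2})$ negligible elements.

Assume that some $z\in L\setminus P$ is not negligible.
By duality we may suppose $\hgt(z)\le d$.
Write $z$ as a supremum of at most $\hgt(z)$ objects.
At least one of them is extra, and at least $d-1$ belong to the grid.
So $z$ is the supremum of one extra object $g$ and $d-1$ grid objects, and $\hgt(z)=d$.
Then $\dpt(z)\le d$, and dually $z$ is the infimum of one extra attribute $m$ and $d-1$ grid attributes.

Two grid objects of one class $q$ could be replaced by $X_q$, making $z$ negligible.
Hence there is a class $r$ such that the $d-1$ grid objects are one object $x_q$ from each class $q\ne r$.
If $X_q\not\le m$ for such a $q$, then $x_q=m\wedge X_q\in Z$, and $z$ is again negligible.
So $m\ge\bigvee_{q\ne r}X_q=Y_r$.
Dually, $g\le X_{r'}$ for some $r'$.
If $r'\ne r$, then $g\vee x_{r'}=X_{r'}$ and $z$ is negligible.
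We conclude that
\[
g\le X_r,\qquad Y_r\le m,\qquad g\le z\le m.
\]

For a pair $(g',m')$ outside class $r$ we now have $g\le X_r\le m'$ and $g'\le Y_r\le m$.
For a pair $(g',m')$ of class $r$, the relation $g\le m'$ would give $g\le X_r\wedge m'=g'$.
Since $g'$ is an atom, $g$ would not be extra.
Dually $g'\not\le m$.
So $(g,m)$ can be added to class $r$, a contradiction.
\qed
\end{proof}

The two propositions together yield the main result.

\begin{theorem}\label{thm:exact}
For every $d\ge2$ there are $\delta>0$ and $n_0$ such that the following holds for $n\ge n_0$.
If $L\in\LL(n,2d)$ and $c(L)\le\delta n^2$, in particular if the DI-core of $L$ is trivial, then
\[
|L|\le p_d(n),
\]
with equality if and only if $L\cong P_d(n)$.
\end{theorem}
\begin{proof}
Otherwise there is a sequence of lattices $L\in\LL(n,2d)$ with $n\to\infty$, $c(L)=o(n^2)$, $|L|\ge p_d(n)$ and $L\not\cong P_d(n)$.
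Since $p_d(n)\ge(n/d)^d$, Proposition~\ref{prop:stability} provides a grid.
Extend it until no pair can be added.
It then has $n-e$ pairs, with $e=o(n)$.
Passing from $P_d(j)$ to $P_d(j+1)$ enlarges one factor by one element, so $p_d(j+1)-p_d(j)\ge(j/d)^{d-1}$.
Proposition~\ref{prop:rigid} now gives
\[
|L|\le p_d(n-e)+O(e^2n^{d-2})\le p_d(n)-e\Bigl(\frac{n-e}{d}\Bigr)^{d-1}+O(e^2n^{d-2}).
\]
For large $n$ this forces $e=0$.
Then $L\cong M_{k_1}\times\dots\times M_{k_d}$ with $\sum_rk_r=n$, and $|L|\ge p_d(n)$ implies $L\cong P_d(n)$, a contradiction.
\qed
\end{proof}

By Example~\ref{ex:furedi}, the statement becomes false if $\delta$ is replaced by a large constant.
So the order $n^2$ is best possible.
The requirement that $n$ be large cannot be dropped either.

\begin{example}
Take the points and lines of the Fano plane, with non-incidence as the relation.
The extents are the empty set, the $7$ points, the $21$ pairs, the $7$ complements of lines and the full set.
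So the concept lattice $B$ lies in $\LL(7,4)$ and has $37$ elements.
Adjoin a new bottom and a new top to $B^9$.
The result lies in $\LL(65,38)$, and its DI-core is trivial because $B^9$ is a dismantling interval.
It has $37^9+2$ elements, which is more than $p_{19}(65)=6^8\cdot5^{11}$.
\end{example}

\section{Dismantling the Removed Intervals}\label{sec:total}

The last example uses the fact that any lattice can be hidden inside a single dismantling interval.
The following stronger notion rules this out.

\begin{definition}
A lattice $L$ is \emph{totally dismantlable} if $|L|\le2$, or if it has a dismantling interval $S$ such that both $S$ and $L\setminus S$ are totally dismantlable.
\end{definition}

Such a lattice has a trivial DI-core.
By Lemma~\ref{lem:products} and induction, all sublattices of products of lattices $M_k$ are totally dismantlable.
For this class, the objects alone control the upper half of the lattice.

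\begin{lemma}\label{lem:depth}
A totally dismantlable lattice of length at most $\ell$ with at most $n$ objects has at most $(\ell n+2)^j$ elements of depth at most $j$.
\end{lemma}
\begin{proof}
We use induction on $j$; the case $j=0$ is clear.
Choose a dismantling down to $\{\bot,\top\}$ in which all $S_i$ are totally dismantlable.
It has at most $\ell n$ steps by Lemma~\ref{lem:moves}.
Every element of $S_i$ is a supremum of elements $\bigwedge\{x\in S_i\mid x\ge g\}$, where $g\le v_i$ is an object of $L$.
So $S_i$ has at most $n$ objects.
Since $v_i<\top$, an element of $S_i$ with depth at most $j$ in $L$ has depth at most $j-1$ in $S_i$.
The total is therefore at most $2+\ell n(\ell n+2)^{j-1}\le(\ell n+2)^j$.
\qed
\end{proof}

\begin{theorem}\label{thm:total}
Fix $\ell\ge4$ and let $d=\lfloor\ell/2\rfloor$.
The maximum size of a totally dismantlable lattice of length at most $\ell$, with at most $n$ objects and any number of attributes, is $\Theta(n^d)$.
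For even $\ell$ it is $(n/d)^d+O(n^{d-1})$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:generic} needs no bound on the attributes, so there are at most $(n/d)^d+O(n^{d-1})$ elements of height at most $d$.
By Lemma~\ref{lem:depth} there are $O(n^{\ell-d-1})$ others.
The exponent $\ell-d-1$ is $d-1$ for even $\ell$ and $d$ for odd $\ell$.
The lattice $P_d(n)$ gives the lower bound.
\qed
\end{proof}

For comparison, the subsets of an $n$-element set with fewer than $\ell$ elements, together with the full set, form a lattice of length $\ell$ with $n$ objects and $\Theta(n^{\ell-1})$ elements.
Adjoining a new bottom and top to such a lattice of length $\ell-2$ gives a trivial DI-core and $\Theta(n^{\ell-3})$ elements.
So for $\ell\ge7$ a trivial DI-core alone does not give the bound of Theorem~\ref{thm:total}.

\section{Conclusion}\label{sec:conclusion}

We have related the size of a concept lattice of bounded length to the size of its DI-core.
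For $n\times n$ contexts, direct sums of nominal scales, with one additional two-element factor in the odd case, give asymptotically the largest lattices with a trivial core.
For even length and large $n$ the balanced sum gives the only extremal lattice, and every larger lattice has a core with $\Omega(n^2)$ elements.
For totally dismantlable lattices the same order of growth holds without a bound on the attributes.

For odd length we have determined neither the exact maximum in Theorem~\ref{thm:asymptotic} nor the leading constant in Theorem~\ref{thm:total}.
We also leave open whether $|L|\le p_d(n)$ holds for all $n\ge2d$ when $L\in\LL(n,2d)$ is totally dismantlable.

\end{document}
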